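# Degrees of freedom for size correct tests of nonlinear hypotheses in linear instrumental variables regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the degrees of freedom correction for subset tests extends beyond linear hypotheses. The setting is the homoscedastic normal linear instrumental variables model with $k$ instruments, $m\le k$ endogenous variables and a known covariance matrix. To every hypothesis on the structural parameters we attach an integer $s\le m$, which for a linear hypothesis is the number of restrictions. At any strength of identification, the subset Anderson-Rubin statistic is stochastically bounded by a $\chi^2(k-m+s)$ variable. For no hypothesis can this bound be lowered by more than half a degree of freedom.

For $j$ smooth restrictions with a full rank Jacobian, let $r$ be the largest number of directions in which the null set bends to the same side. Consider sequences with bounded structural parameters along which all roots of the concentration matrix diverge. When $r\ge1$, the worst case limiting distribution of the subset likelihood ratio statistic over these sequences is exactly the equal mixture of $\chi^2(j+r-1)$ and $\chi^2(j+r)$. A 5% test of one curved restriction with Moreira's conditional critical values therefore has size at least 9.8%, and this bound tends to one with $r$. Moreover, no size correct test of a curved restriction attains the usual local power along all such sequences.

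## 1 Introduction

In the homoscedastic linear instrumental variables (IV) regression model, linear hypotheses can be tested with the usual degrees of freedom even when the instruments are weak. Guggenberger et al. (2012) prove this for the subset Anderson-Rubin (AR) statistic. Kleibergen (2015, 2021) proposes the same correction for the subset likelihood ratio (LR) statistic, combined with the conditional critical value function of Moreira (2003). The aim is a test that is both size correct and efficient under strong identification, with the roots of the concentration matrix allowed to grow at different rates.

Many hypotheses of interest, such as those on products of coefficients or on their ranking, are not linear. The subset statistics and the conditioning statistic remain well defined for them. We ask how many degrees of freedom they need, and whether size correctness and efficiency can still be combined. We work with normal errors and a known covariance matrix, and obtain three answers.

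First, the degrees of freedom of any hypothesis are determined, up to one half, by an integer $s$ that depends only on the null set. With $k$ instruments and $m$ endogenous variables, the $\chi^2(k-m+s)$ distribution bounds the subset AR statistic in finite samples. No smoothness or identification condition is needed. The worst case tail is at least that of the equal mixture of this distribution and the one with one degree of freedom less.

Second, the remaining half degree of freedom can be settled for smooth restrictions when the structural parameters are bounded and all roots diverge. The worst case depends on the signs of the curvatures of the null set and not on their magnitudes. For one restriction, the maximal limiting rejection frequency of the 5% subset LR test is 5% if the null set is flat. Otherwise it is one of the numbers 9.8%, 21.3%, 35.3%, and so on.

Third, the loss is not specific to the LR statistic. For a smooth hypothesis that is curved anywhere, every size correct test falls short of the usual local power along some sequence on which all roots diverge. Among smooth hypotheses, the combination of properties that Kleibergen seeks is thus confined to the flat ones.

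For linear hypotheses, Guggenberger et al. (2019), Londschien and Bühlmann (2024) and Hoekstra and Windmeijer (2026) propose further subset tests. Londschien (2025) records the size correctness of the subset LR test under weak identification as a conjecture, and we do not rely on it. For general hypotheses, projection (Dufour and Taamouti, 2005) uses all $k$ degrees of freedom.

The closest earlier work is Andrews and Mikusheva (2016). They show that curvature can invalidate the usual correction, and they bound minimum distance statistics using the maximal curvature of a null manifold. Their bound is smaller than ours when that curvature is small, and it reverts to projection as the curvature grows. Ours is uniform in the curvature, covers singular null sets and has a matching lower bound for each hypothesis. The role of unequal rates in nonlinear problems is known from Antoine and Renault (2009). Equal mixtures of adjacent $\chi^2$ distributions appear as worst cases for cones in Perlman (1969) and Kodde and Palm (1986).

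Our proofs borrow three ideas from geometry. Klartag (2018), using the stochastic localization of Eldan (2013), bounds Gaussian neighborhoods of complex analytic sets by shrinking the covariance matrix while keeping the mean on the set. Our Lemma 3 is a maximum principle version of this idea for real sets. The index in Definition 3 is a real analogue of the local maximum property of Słodkowski (1986). Lemma 5 uses Morse theory in the manner of Andreotti and Frankel (1959).

Section 2 defines the statistics. Section 3 gives the upper and lower bounds, and Section 4 the exact result for smooth restrictions. Section 5 treats arbitrary tests, Section 6 distant values and Section 7 non-normal errors. Section 8 concludes.

Throughout, $|\cdot|$ is the Euclidean norm and $\mathrm{dist}(x,S)$ is the distance from $x$ to $S$. The $1-\alpha$ quantile of $\chi^2(i)$ is $c_i(\alpha)$, and $\chi^2(0)$ is a point mass at zero. We write $\bar\chi^2(i)$ for the equal mixture of $\chi^2(i-1)$ and $\chi^2(i)$. It is the distribution of the squared distance from a $N(0,I_i)$ vector to a ray from the origin.

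## 2 Subset statistics for general hypotheses

The model is
$$y=X\theta+\varepsilon,\qquad X=Z\Pi+V. \tag{1}$$
The $N\times m$ matrix $X$ contains all endogenous regressors, whether or not their coefficients are restricted. The $N\times k$ matrix $Z$ is fixed and has rank $k\ge m$, and we put $d=k-m$. The rows of $(\varepsilon+V\theta: V)$ are i.i.d. $N(0,\Omega)$, with $\Omega$ known and positive definite. The matrix
$$Y=(Z'Z)^{-1/2}Z'(y:X)\Omega^{-1/2}$$
is sufficient and has independent normal entries with unit variance.

Let $M=E(Y)$ and $b(\theta)=\Omega^{1/2}(1:-\theta')'$. As $\Pi$ varies, $M$ ranges over all $k\times(m+1)$ matrices with $Mb(\theta)=0$. The $m$ largest eigenvalues of $M'M$ are the roots of the concentration matrix.

We test $H_0:\theta\in H$ for a nonempty set $H\subset\mathbb R^m$. A test is size correct if its rejection probability is at most $\alpha$ for all $\theta\in H$ and all $\Pi$.

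**Definition 1.** Let $\mu_1\le\mu_2$ be the two smallest eigenvalues of $Y'Y$. The subset AR statistic, the subset LR statistic and the conditioning statistic are
$$\mathrm{AR}=\inf_{\theta\in H}\frac{|Yb(\theta)|^2}{|b(\theta)|^2},\qquad \mathrm{LR}=\mathrm{AR}-\mu_1,\qquad \hat\kappa=\mu_1+\mu_2-\mathrm{AR}. \tag{2}$$

When $H$ fixes one coefficient, these are the statistics of Kleibergen (2015). For $j$ restrictions, the *usual subset LR test* compares LR with the $1-\alpha$ quantile of
$$\tfrac12\Big[Q_j+Q_d-\kappa+\sqrt{(Q_j+Q_d+\kappa)^2-4\kappa Q_d}\Big]$$
at $\kappa=\max(\hat\kappa,0)$, where $Q_j\sim\chi^2(j)$ and $Q_d\sim\chi^2(d)$ are independent. We only use that this quantile tends to $c_j(\alpha)$ as $\kappa\to\infty$.

**Definition 2.** A sequence of parameter values is *strong* if $\theta_n$ is bounded and all roots of the concentration matrix diverge, at arbitrary rates. Along it, $k$, $m$, $\Omega$ and $H$ are fixed.

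## 3 Degrees of freedom of the subset statistics

We proceed in three steps:

1. We define the integer $s$.
2. We bound the statistics from above with $s$ degrees of freedom.
3. We construct parameter values at which they need $s-\frac12$.

### 3.1 The index of a hypothesis

**Definition 3.** For a subset $S$ of a Euclidean space and $x\in S$, consider the $C^2$ functions $\phi$, defined near $x$, whose restriction to $S$ has a local maximum at $x$. The index $\mathrm{ind}(S,x)$ is the largest number of positive eigenvalues of $\nabla^2\phi(x)$ among these functions.

Let $\mathcal C$ be the closure of $\{t(1:-\theta')':t\in\mathbb R,\ \theta\in H\}$. We put
$$s=\max_{x\in\mathcal C\setminus\{0\}}\mathrm{ind}(\mathcal C,x),\qquad s_0=\max_{\theta\in H}\mathrm{ind}(H,\theta).$$

Lemma 1 in the Appendix shows that $s_0\le s\le m$. For closed $H$, the two numbers can differ only because of distant values of $\theta$, which we discuss in Section 6.

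We call $H$ *smooth with $j$ restrictions* if $H=\{h=0\}$ for a $C^\infty$ map $h:\mathbb R^m\to\mathbb R^j$, $j\geq1$, whose Jacobian has rank $j$ on $H$. Let $T_\theta$ be the kernel of the Jacobian, and define
$$r(\theta)=\max_{\lambda\in\mathbb R^j}\#\{\text{positive eigenvalues of }\nabla^2(\lambda'h)(\theta)\text{ restricted to }T_\theta\},\qquad r=\max_{\theta\in H}r(\theta). \tag{3}$$
Lemma 1 gives $s_0=j+r$. We have $r=0$ exactly when the second fundamental form vanishes, that is, when every component of $H$ is an affine subspace.

For $j=1$, $r(\theta)$ is the larger of the numbers of positive and negative eigenvalues of $\nabla^2h$ on $T_\theta$. Hence $r\ge(m-1)/2$ whenever this restricted Hessian is nonsingular at some point.

**Examples.** These follow from Lemma 1.

1. For $j$ linear restrictions, $s=j$.
2. Let $h(\theta)=(1:-\theta')A(1:-\theta')'$ take both signs, where $A$ is symmetric with $n_+$ positive and $n_-$ negative eigenvalues. Then $s=\max(n_+,n_-)$. This is the index at regular points, and every point of $\mathcal C$ lies in a subspace of that codimension contained in $\mathcal C$. In particular, $\theta_1\theta_2=1$ has $s=2$, and $\theta_1=\theta_2^2+\dots+\theta_m^2$ has $s=m$.
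3. Let $\theta=(u':v')'$ with $u,v\in\mathbb R^p$ and $p\ge2$. For the hypothesis $\sum u_i^4=\sum v_i^4$, we have $s\le p=m/2$. Where $\theta\neq0$, the Hessian of $\|u\|_4-\|v\|_4$ has at most $p-1$ eigenvalues of each sign. The remaining points lie on the subspace $u=v$.

In Example 3, the only affine subspaces of codimension $p$ inside $H$ are the graphs of signed permutations. The bound below therefore cannot be obtained there by placing a linear hypothesis inside $H$.

### 3.2 Upper bounds

The upper bounds rest on an inequality for the normal distribution.

**Theorem 1.** Let $S\subset\mathbb R^m$ be closed, with $0\in S$ and $\mathrm{ind}(S,x)\le i$ for all $x\in S$. If $\psi\sim N(0,I_m)$, then for every $z\geq0$,
$$\Pr[\mathrm{dist}^2(\psi,S)>z]\le\Pr[\chi^2(i)>z].$$

**Proof.** See the Appendix. ∎

The index is invariant under invertible linear maps. The inequality therefore survives rescaling by an arbitrary first stage, however weak or unbalanced.

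**Theorem 2.** For every nonempty $H$, every $\theta\in H$ and every $\Pi$:

a. $\Pr[\mathrm{AR}>z]\le\Pr[\chi^2(d+s)>z]$ for all $z\ge0$.

b. For $0<\epsilon<\alpha$, let
$$c(\kappa)=c_s(\alpha-\epsilon)+4c_k(\epsilon)^2/\kappa$$
for $\kappa>0$, and $c(\kappa)=\infty$ otherwise. Then $\Pr[\mathrm{LR}>c(\hat\kappa)]\le\alpha$.

**Proof.** See the Appendix. ∎

For linear hypotheses, part a is the bound of Guggenberger et al. (2012). The function in part b is very conservative at small $\kappa$. Its purpose is to show that a size correct critical value function can have a limit arbitrarily close to $c_s(\alpha)$.

### 3.3 Lower bounds

Consider $\theta_1=\theta_2^2$ at the origin, and suppose that the two coefficients have standard errors $N^{-1/2}$ and $N^{-1/5}$. In units of these standard errors, the null set is the parabola $w=N^{1/10}u^2$, which collapses onto a ray. Every hypothesis has a collapse of this kind.

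**Theorem 3.** Let $s\ge1$. There is a sequence of null parameter values along which all roots diverge, $\hat\kappa\to_p\infty$ and, for all $z\ge0$,
$$\liminf\Pr[\mathrm{LR}>z]\ge\Pr[\bar\chi^2(s)>z],\qquad \liminf\Pr[\mathrm{AR}>z]\ge\Pr[\bar\chi^2(d+s)>z].$$
If $H$ is closed and $s_0\geq1$, the same holds with $s_0$ in place of $s$ along a strong sequence.

**Proof.** See the Appendix. ∎

The construction uses roots of orders $\ell_n^2$ and $L_n^2$, for any $\ell_n\to\infty$ and $L_n/\ell_n^2\to\infty$. Roots of orders $N^{2/5}$ and $N$ suffice.

**Corollary 1.** Let $s\ge1$.

a. For all $z>0$,
$$\Pr[\bar\chi^2(d+s)>z]\le\sup_{\theta\in H,\,\Pi}\Pr[\mathrm{AR}>z]\le\Pr[\chi^2(d+s)>z].$$
The upper bound is an equality for linear hypotheses. The lower bound is an equality for $\theta_1=\theta_2^3$ with $m=2$.

b. If $\alpha<\frac12$ and the test that rejects when $\mathrm{LR}>c(\hat\kappa)$ is size correct, then $\limsup_{\kappa\to\infty}c(\kappa)$ is at least the $1-\alpha$ quantile of $\bar\chi^2(s)$.

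**Proof.** See the Appendix. ∎

## 4 Exact worst case for smooth restrictions

Let $p(z)$ be the supremum of $\limsup\Pr[\mathrm{LR}>z]$ over all strong sequences of null parameter values.

**Theorem 4.** Let $z>0$.

a. If $H$ is closed and $s_0\ge1$, then $\Pr[\bar\chi^2(s_0)>z]\le p(z)\le\Pr[\chi^2(s_0)>z]$.

b. If $H$ is smooth with $j$ restrictions, then
$$p(z)=\begin{cases}\Pr[\chi^2(j)>z] & \text{if } r=0,\\[2pt] \tfrac12\Pr[\chi^2(j+r-1)>z]+\tfrac12\Pr[\chi^2(j+r)>z] & \text{if } r\ge1.\end{cases}$$

**Proof.** See the Appendix. ∎

Part b needs no nondegeneracy or constant rank condition on the Hessians. Since $\hat\kappa\to_p\infty$ along every strong null sequence, it gives the following result.

**Corollary 2.** Let $H$ be smooth with $j$ restrictions and $r\ge1$. The maximal limiting rejection frequency of the usual subset LR test over strong null sequences is
$$\Pr[\bar\chi^2(j+r)>c_j(\alpha)]>\alpha.$$
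For smooth $H$, this test can thus be size correct only if every component of $H$ is an affine subspace.

For one restriction and $\alpha=5\%$, the maximal limiting rejection frequencies are:

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Rejection frequency (%) | 5.0 | 9.8 | 21.3 | 35.3 | 50.0 | 63.5 |

The distortion occurs while the conditioning statistic diverges, so a large value of that statistic gives no protection against it.

## 5 Efficiency of size correct tests

The *noncentrality* of an alternative is the value of AR at $Y=M$. Let $\pi_i(\nu)$ be the probability that a noncentral $\chi^2(i)$ variable with noncentrality $\nu$ exceeds $c_i(\alpha)$. It is non-increasing in $i$.

The usual local power of an efficient test of $j$ restrictions is $\pi_j(\nu)$. For $j=1$, this is the power of the two-sided $t$-test. We call a test *efficient* if its limiting power is at least $\pi_j(\nu)$ along every strong sequence whose noncentrality tends to $\nu$.

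**Theorem 5.** Let $H$ be smooth with $j$ restrictions and $r\ge1$, and let $\nu>0$. There is a number
$$\pi^*<\pi_{j+r-1}(\nu)\le\pi_j(\nu),$$
depending only on $j+r$, $\nu$ and $\alpha$, with the following property. For every sequence of size correct tests, there is a strong sequence of alternatives with noncentrality tending to $\nu$ along which the power is at most $\pi^*$.

**Proof.** See the Appendix. ∎

No size correct test of a curved smooth hypothesis is therefore efficient. This includes tests that use further conditioning statistics, pretests or estimates of the curvature. For fixed $\nu$, $\pi_i(\nu)\to\alpha$ as $i\to\infty$. With large $r$, the power that can be guaranteed is thus close to the size, even for a single restriction.

## 6 Distant values

The points of $\mathcal C$ with first coordinate zero are limits of distant values of $\theta$. For a linear hypothesis they have the same index as all other points. For other hypotheses they can raise the degrees of freedom.

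Let $m=2$, with $\theta_1$ and $\theta_2$ the effects of two treatments relative to a control. Let $H$ state that there is no unique best arm, so that $\max(0,\theta_1,\theta_2)$ is attained at least twice. Hung and Fithian (2019) study such ranking problems in exponential families. Here $H$ consists of three rays, with directions $(0,-1)$, $(-1,0)$ and $(1,1)$.

These directions sum to zero. A function with a local maximum on $H$ at the origin therefore has zero gradient there, and its Hessian is non-positive along each ray. Hence $s_0=1$. By Theorem 4a, the usual subset LR test with one degree of freedom has limiting rejection frequency at most $\alpha$ along every strong null sequence.

Near the distant end of each ray, however, a planar section of $\mathcal C$ is a half line $\{x_1\ge0,\ x_2=0\}$. On it, $-x_1+x_1^2+x_2^2$ has a local maximum at the origin, so $s=2$. By Theorem 3, the same 5% test has size at least 9.8%.

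## 7 Non-normal errors

**Assumption 1.** The numbers $k$ and $m$ and the positive definite matrix $\Omega$ are fixed. The matrix $Z$ is non-random with rank $k$, and the largest diagonal element of $P_Z=Z(Z'Z)^{-1}Z'$ tends to zero. The reduced form errors are i.i.d. across observations, with mean zero, covariance matrix $\Omega$ and a uniformly bounded moment of some fixed order above two.

We now compute the statistics with $\hat\Omega=(y:X)'(I_N-P_Z)(y:X)/(N-k)$ in place of $\Omega$.

**Corollary 3.** Under Assumption 1, and for $z>0$, the bound in Theorem 2a holds for the limit superior along every sequence of null parameter values as $N\to\infty$. Theorems 3 and 4 hold for $z>0$ with the sequences indexed by $N$.

**Proof.** See the Appendix. ∎

## 8 Conclusions

In the normal IV model, the degrees of freedom of a subset test are set, to within one half, by the index of the hypothesis. The index equals the number of restrictions in the linear case. For smooth restrictions and strong sequences, curvature in $r\ge1$ directions costs exactly $r-\frac12$ additional degrees of freedom, and no size correct test is efficient. We have not shown that Moreira's critical value function with $s$ degrees of freedom is size correct under weak identification. Theorem 2b establishes size correctness only for a cruder function.

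## Appendix

**Lemma 1.**

a. The index is invariant under invertible affine maps. If, near $x$, the set $S$ contains an affine subspace of codimension $i$ through $x$, then $\mathrm{ind}(S,x)\le i$.

b. If $S=\{h=0\}$ near $x$, where $h$ is $C^2$ with values in $\mathbb R^j$ and Jacobian $J$ of rank $j$ at $x$, then $\mathrm{ind}(S,x)=j+r(x)$, with $r(x)$ as in (3).

c. Let $\mathcal C$ be a cone, $P$ an affine hyperplane not containing $0$, and $x\in\mathcal C\cap P$. Then $\mathrm{ind}(\mathcal C,x)$ equals the index at $x$ of $\mathcal C\cap P$ as a subset of $P$.

**Proof.** a. Invariance is immediate. At a local maximum, the Hessian is negative semidefinite on the subspace.

b. Let $T=\ker J$. At a local maximum of $\phi$ on $S$, there is a $\lambda$ with $\nabla\phi=\nabla(\lambda'h)$ and $\nabla^2\phi\le\nabla^2(\lambda'h)$ on $T$. If $\nabla^2\phi$ is positive definite on a subspace $W$, then $\nabla^2(\lambda'h)$ is positive definite on $W\cap T$. Hence $\dim W\le j+r(x)$.

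Conversely, let $\nabla^2(\lambda'h)$ be positive definite on $T_+\subset T$. The function $\lambda'h+C|h|^2$ vanishes on $S$. Its Hessian $\nabla^2(\lambda'h)+2CJ'J$ is positive definite on $T_+\oplus T^\perp$ for large $C$.

c. Choose linear coordinates $(t,v)$ with $P=\{t=1\}$ and $x=(1,0)$, and normalize all local maxima to zero. If $\phi(v)$ has a local maximum on $\mathcal C\cap P$ at $0$, then $t\phi(v/t)$ has one on $\mathcal C$ at $x$. Its Hessian contains $\nabla^2\phi(0)$ as a principal block, which gives one inequality.

Conversely, let $\Phi(t,v)$ have a local maximum on $\mathcal C$ at $x$. Since $\mathcal C$ contains the ray through $x$, the gradient and Hessian at $x$ have the forms
$$(0:g')',\qquad\begin{pmatrix}a&e'\\ e&G\end{pmatrix},\qquad a\le0.$$
Subtracting a small multiple of $(t-1)^2$ makes $a<0$ without losing positive eigenvalues. Put $t(v)=1-e'v/a$. Then
$$\frac{\Phi(t(v),t(v)v)}{t(v)}=g'v+\tfrac12v'(G-ee'/a)v+o(|v|^2)$$
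has a local maximum on $\mathcal C\cap P$ at $0$. Because $a<0$, the Schur complement $G-ee'/a$ has as many positive eigenvalues as the full Hessian. ∎

For the next lemma, fix a unit vector $b_0\in\Omega^{1/2}\mathcal C$ and complete it to an orthogonal matrix $(b_0:B)$. Define
$$\xi=Yb_0,\qquad\Theta=YB,\qquad\Delta=\{\delta\in\mathbb R^m:b_0-B\delta\in\Omega^{1/2}\mathcal C\}.$$
When $\Theta$ has rank $m$, let $t$ be the smallest eigenvalue of $\Theta'\Theta$, and put
$$\psi=(\Theta'\Theta)^{-1/2}\Theta'\xi,\quad Q=|\xi|^2,\quad q=Q-|\psi|^2,\quad S_\Theta=(\Theta'\Theta)^{1/2}\Delta,\quad D=\mathrm{dist}^2(\psi,S_\Theta).$$
Thus $q+D=\min_{\delta\in\Delta}|\xi-\Theta\delta|^2\le Q$. The set $S_\Theta$ is closed and contains $0$. By Lemma 1, its index is everywhere at most $s$.

**Lemma 2.** For every matrix $Y$ for which $\Theta$ has rank $m$, we have $t\le\mu_2\le t+Q$ and
$$q+D-4Q^2/\mu_2\le\mathrm{AR}\le q+D,\qquad \mu_1\le q,\qquad|\mathrm{LR}-D|\le4Q^2/\mu_2.$$

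**Proof.** Interlacing gives $\mu_2\ge t$. Let $e$ be a unit eigenvector of $\Theta'\Theta$ for $t$. The compression of $Y'Y$ to the span of $b_0$ and $Be$ has trace $Q+t$, so $\mu_2\le Q+t$.

By continuity, AR is the minimum of $|Yb|^2/|b|^2$ over nonzero $b\in\Omega^{1/2}\mathcal C$. At $b=b_0-B\delta$ this ratio is $a/(1+|\delta|^2)$, with $a=|\xi-\Theta\delta|^2$. This gives the upper bound.

Since $t|\delta|^2\le|\Theta\delta|^2\le2Q+2a$, the ratio is at least $at/(t+2Q+2a)$. This expression increases in $a$, so the ratio is at least $(q+D)t/(t+4Q)$. The same bound holds for $b\perp b_0$, where the ratio is at least $t$. Hence
$$q+D-\mathrm{AR}\le\frac{4Q^2}{t+4Q}\le\frac{4Q^2}{\mu_2}.$$
Taking $H=\mathbb R^m$ gives $q-4Q^2/\mu_2\le\mu_1\le q$, and subtraction gives the bound for LR. ∎

**Lemma 3.** Let $S\subset\mathbb R^m$ be closed with $0\in S$, let $\psi\sim N(0,I_m)$, and let $F:\mathbb R^m\to[0,1]$ be smooth with bounded derivatives. For every $\epsilon>0$ there are $x\in S$ and a symmetric matrix $0\le A\le I_m$ such that
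$$|x|^2\le\epsilon^{-1}+2m,\qquad\mathrm{rank}\,A\le\mathrm{ind}(S,x),\qquad EF(\psi)\le EF(x+A^{1/2}\psi)+2m\epsilon.$$

**Proof.** Put $f(x,A)=EF(x+A^{1/2}\psi)$. This function and its derivatives in $x$ are bounded and jointly continuous. Therefore
$$f(x,A)-\epsilon|x|^2-2\epsilon\,\mathrm{tr}A$$
attains its maximum over $x\in S$ and $0\le A\le I_m$. Let $(x,A)$ be a maximizer. Comparison with $(0,I_m)$ gives the first and third claims.

Let $v$ be a unit vector in the range of $A$. For small $\tau>0$, the matrix $A_\tau=A-\tau vv'$ is feasible, so
$$f(x,A)-f(x,A_\tau)\ge2\epsilon\tau.$$
On the other hand, $f(x,A)=Ef(x+\sqrt\tau\zeta v,A_\tau)$ with $\zeta\sim N(0,1)$. A Taylor expansion gives
$$f(x,A)-f(x,A_\tau)=\tfrac{\tau}{2}\,v'\nabla_x^2f(x,A)v+o(\tau).$$
Hence $v'\nabla_x^2f(x,A)v\ge4\epsilon$. The function $f(\cdot,A)-\epsilon|\cdot|^2$ thus has a maximum on $S$ at $x$ and a Hessian that is positive definite on the range of $A$. This is the second claim. ∎

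**Lemma 4.** Let $0<R\le\infty$, and let $S\subset\mathbb R^i$ contain a point of every norm $\rho\in[0,R)$. For $\zeta\sim N(0,I_i)$ and $z>0$,
$$\Pr[\mathrm{dist}^2(\zeta,S)>z]\le\Pr[\bar\chi^2(i)>z]+\Pr[|\zeta|\ge R].$$

**Proof.** Condition on $|\zeta|=a<R$. If $a^2\le z$, then $\zeta$ is within $\sqrt z$ of $S$ and of any ray from the origin.

Otherwise choose $x\in S$ with $|x|=\rho=\sqrt{a^2-z}$. On the sphere of radius $a$, the inequality $|\zeta-x|^2\le z$ holds exactly when the cosine of the angle between $\zeta$ and $x$ is at least $\rho/a$. This is also the condition for $\zeta$ to be within $\sqrt z$ of the ray through $x$. The conditional probability of this cap does not depend on the direction of the ray. Integration over $a$ completes the proof. ∎

The next proof uses homology with coefficients in $\mathbb Z_2$, Sard's theorem and three further standard facts.

- A proper submersion is locally a product (Ehresmann's theorem).
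- For a smooth function $f$ on a submanifold of $\mathbb R^m$, the function $f+l'x$ is a Morse function for almost every $l$.
- Let $f$ be a Morse function with compact sublevel sets, and let $c<c'$ be regular values. Up to homotopy, $\{f\le c'\}$ arises from $\{f\le c\}$ by attaching one cell for each critical point in between. The dimension of the cell is the number of negative eigenvalues of the Hessian (Milnor, 1963, Section 3).

**Lemma 5.** Let $H$ be smooth with $j$ restrictions and $r\ge1$. Let $U$ be an open ball for which $S=H\cap U$ is contractible, and let $P$ be an affine subspace of dimension $j+r$. Then $S\cap P$ has no nonempty compact relatively open subset.

**Proof.** Suppose that $K$ is such a subset. If $j+r=m$, then $K$ is a compact $r$-manifold without boundary that is open and closed in $S$. This contradicts $H_r(S)=0$.

Otherwise, use orthogonal coordinates $x=(v,w)$ with $P=\{w=0\}$. Choose a bounded open set $O\subset P$ with $\bar O\subset U$ and $S\cap\bar O=K\subset O$. For small $\eta>0$, the set $\bar O\times\{|w|\le\eta\}$ lies in $U$, and $S$ does not meet $\partial O\times\{|w|\le\eta\}$. Put $S_1=S\cap(O\times\{|w|<\eta\})$. The projection $w:S_1\to\{|w|<\eta\}$ is proper.

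*Step 1: the projection takes every value $a$ with $|a|<\eta/2$.* Suppose that it omits $a$, so that $a\neq0$. Maximize
$$\phi=|w-a|^{-1}+\epsilon|v|^2$$
over the compact set $S\cap(\bar O\times\{|w|\le\eta\})$. On $K$ we have $\phi\ge1/|a|$. Where $|w|=\eta$ we have $\phi\le1/(\eta-|a|)+O(\epsilon)$. For small $\epsilon$ the maximum is therefore attained in $S_1$, and it is a local maximum on $S$. The Hessian there is positive definite on the span of the $v$-directions and $w-a$. This span has dimension $j+r+1$, contrary to Lemma 1b.

*Step 2: a fiber that does not bound locally.* Choose a regular value $a$ with $|a|<\eta/2$. Its fiber $\Gamma\subset S_1$ is a nonempty compact $r$-manifold without boundary. For small $\rho>0$, the set $S_1\cap\{|w-a|<\rho\}$ is diffeomorphic to the product of $\Gamma$ and a ball. It is also open and closed in $S_2=S\cap\{|w-a|<\rho\}$. Hence the class of $\Gamma$ in $H_r(S_2)$ is nonzero.

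*Step 3: the fiber does not bound in $S$.* Write $U=\{|x-x_0|<R\}$ and consider the convex function
$$f(x)=|w-a|^2+\frac{\epsilon}{R^2-|x-x_0|^2}+l'x.$$
Choose $\epsilon>0$ and $l$ small, such that $f$ is a Morse function on $S$, $f<\rho^2/4$ on $\Gamma$, and $f>3\rho^2/4$ on $S\setminus S_2$. The sets $S^c=S\cap\{f\le c\}$ are compact. For a regular value $c$ between $\rho^2/4$ and $3\rho^2/4$, we have $\Gamma\subset S^c\subset S_2$.

At a critical point $x$, the Hessian of $f$ on $S$ is $\nabla^2f-\nabla^2(\lambda'h)$ restricted to $T_x$, for some $\lambda$. Since $\nabla^2f\ge0$, it has at most $r$ negative eigenvalues. For every regular value $c'>c$, it follows that $H_{r+1}(S^{c'},S^c)=0$. The map $H_r(S^c)\to H_r(S^{c'})$ is thus injective.

Since $S$ is contractible and $r\ge1$, the fiber $\Gamma$ bounds a chain in $S$. This chain has compact support and so lies in some $S^{c'}$. Then $\Gamma$ bounds in $S^c$, and hence in $S_2$, contrary to Step 2. ∎

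**Proof of Theorem 1.** For $\eta>0$, mollification gives a function $F$ as in Lemma 3 with
$$1\{\mathrm{dist}(x,S)>\sqrt z+\eta\}\le F(x)\le1\{\mathrm{dist}(x,S)>\sqrt z\}. \tag{4}$$
The pair $(x,A)$ from that lemma has $x\in S$, $A\le I_m$ and $\mathrm{rank}\,A\le i$. Therefore
$$EF(x+A^{1/2}\psi)\le\Pr[\psi'A\psi>z]\le\Pr[\chi^2(i)>z].$$
Let $\epsilon\to0$ and then $\eta\to0$. ∎

**Proof of Theorem 2.** Take $b_0=b(\theta)/|b(\theta)|$ at the true value. Then $\xi\sim N(0,I_k)$ is independent of $\Theta$, which has rank $m$ almost surely. Given $\Theta$, the variables $\psi\sim N(0,I_m)$ and $q\sim\chi^2(d)$ are independent. By Theorem 1, $D$ is conditionally bounded by $\chi^2(s)$. Part a follows from $\mathrm{AR}\le q+D$.

For part b, rejection requires $0<\hat\kappa\le\mu_2$. By Lemma 2 it then implies
$$D+4Q^2/\mu_2>c_s(\alpha-\epsilon)+4c_k(\epsilon)^2/\mu_2.$$
Hence $D>c_s(\alpha-\epsilon)$ or $Q>c_k(\epsilon)$. These events have total probability at most $\alpha$. ∎

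**Proof of Theorem 3.** Choose a unit vector $b_0\in\Omega^{1/2}\mathcal C$ at which the index is $s$. By Lemma 1, there is a function $\phi$ with local maximum $\phi(0)=0$ on $\Delta$ whose Hessian is positive definite on a subspace $W$ of dimension $s$. Let $g=\nabla\phi(0)$. We choose linear coordinates $(u,w,v)=G\delta$, of dimensions $s-1$, $1$ and $m-s$, in one of two ways.

- If $g\ne0$, take $w=-g'\delta$, and let $\{w=0,v=0\}$ be a subspace of $W\cap g^\perp$. Taylor's theorem gives constants $c,C>0$ with
$$c|u|^2\le w+C(w^2+|v|^2)$$
on $\Delta$ near $0$. Put $G_n=\mathrm{diag}(\ell_nI_{s-1},L_nI_{m-s+1})G$.
- If $g=0$, take $W=\{v=0\}$. Then $|u|^2+w^2\le C|v|^2$ on $\Delta$ near $0$. Put $G_n=\mathrm{diag}(\ell_nI_s,L_nI_{m-s})G$.

Here $\ell_n\to\infty$ and $L_n/\ell_n^2\to\infty$. Suppose that $\delta_n\in\Delta$ and that $G_n\delta_n=(u_n,w_n,v_n)$ is bounded. Then $\delta_n\to0$. In the first case,
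$$c(L_n/\ell_n^2)|u_n|^2\le w_n+o(1),$$
and in the second $(u_n,w_n)\to0$. In both cases, every limit point of $G_n\delta_n$ lies in
$$K=\{(u,w,v):u=0,\ w\ge0\}.$$

Define $M_n$ by $M_nb_0=0$ and $M_nB=(G_n':0)'$. Write $\Theta_n=M_nB+\mathcal E$ and $\xi=(\xi_1':\xi_2')'$ with $\xi_1\in\mathbb R^m$, and fix the values of $\xi$ and $\mathcal E$. Then $t\to\infty$, so $\hat\kappa\ge t-Q\to\infty$.

A minimizer $\delta_n$ of $|\xi-\Theta_n\delta|^2$ over $\Delta$ satisfies $|\Theta_n\delta_n|\le2|\xi|$. It follows that $\delta_n\to0$, that $\mathcal E\delta_n\to0$ and that $G_n\delta_n$ is bounded. Also, $q\le|\xi-\Theta_nG_n^{-1}\xi_1|^2\to|\xi_2|^2$. Lemma 2 now gives
$$\liminf\mathrm{AR}\ge|\xi_2|^2+\mathrm{dist}^2(\xi_1,K),\qquad\liminf\mathrm{LR}\ge\mathrm{dist}^2(\xi_1,K). \tag{5}$$
The same argument applies when $\xi$ is replaced by a sequence that converges to $\xi$. Since $\mathrm{dist}^2(\xi_1,K)\sim\bar\chi^2(s)$, Fatou's lemma yields the two inequalities of the theorem.

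If $b_0$ is not proportional to any $b(\theta)$ with $\theta\in H$, it is a limit of unit vectors that are. Choose such a vector $b_n$ with $|M_nb_n|\le1/n$, and replace $M_n$ by $M_n(I-b_nb_n')$. This is a null parameter value. Its roots still diverge, and the distribution of $Y$ changes by $o(1)$ in total variation.

For the last claim, take $b_0$ proportional to $b(\theta_0)$, where $\mathrm{ind}(H,\theta_0)=s_0$. ∎

**Proof of Corollary 1.** The inequalities in part a and the claim in part b follow from Theorems 2a and 3. For a linear hypothesis, $D\sim\chi^2(s)$ exactly, and Lemma 2 shows that the upper bound is approached as the roots diverge.

For $\theta_1=\theta_2^3$ we have $r=1$, so $s=2$. Take $b_0$ at the true value. Along the curve, $b_0'b(\theta)$ is a polynomial in $\theta_2$ that is either constant or of odd degree. Follow the curve from the true value towards the nearest zero of this polynomial, or to infinity if it is constant. This traces a connected unbounded subset of $\Delta$ that contains $0$. So $S_\Theta$ contains a point of every norm. By Lemma 4 with $R=\infty$, $D$ is conditionally bounded by $\bar\chi^2(2)$, and hence AR is bounded by $\bar\chi^2(d+2)$. ∎

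**Proof of Theorem 4.** a. The lower bound is in Theorem 3. For the upper bound, take a strong null sequence and let $b_0$ correspond to the true value $\theta_n$. Then $t\to_p\infty$. By Lemma 2, $\mathrm{LR}-D\to_p0$ and $\hat\kappa\to_p\infty$. The claimed bounds are continuous in $z>0$, so it suffices to prove them for $D$.

Passing to a subsequence, let $\theta_n\to\theta_0\in H$. Choose a ball $U$ around $\theta_0$ so small that $b(\theta)'b(\tilde\theta)>0$ for all $\theta,\tilde\theta\in\bar U$. For large $n$, the map $\theta\mapsto\delta$ defined by $b(\theta)\propto b_0-B\delta$ is a projective transformation and a homeomorphism on $U$. Its image contains a ball around $0$ of radius $\rho_0>0$, independent of $n$.

Within the ball of radius $R=\rho_0\sqrt t$, the set $S_\Theta$ thus coincides with a projective image of $H\cap U$. By Lemma 1c, its index there is at most $s_0$.

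Fix $\epsilon>0$, put $R_\epsilon=(\epsilon^{-1}+2m)^{1/2}$, and condition on a value of $\Theta$ with $R>R_\epsilon$. Apply Lemma 3 to $S_\Theta$, with $F$ as in (4). The resulting point has $|x|\le R_\epsilon$, so $\mathrm{rank}\,A\le s_0$. As in the proof of Theorem 1,
$$\Pr[D>z\mid\Theta]\le\Pr[\chi^2(s_0)>z]+2m\epsilon.$$
Since $R\to_p\infty$ and $\epsilon$ is arbitrary, part a follows.

b. If $r=0$, then $\Delta$ coincides near $0$ with a subspace of codimension $j$, so $D\to_d\chi^2(j)$.

Let $r\ge1$, so that $s_0=j+r$. Shrink $U$ until $H\cap U$ is contractible, which is possible by the Morse lemma applied to $|\theta-\theta_0|^2$ on $H$. Projective transformations map affine subspaces to affine subspaces of the same dimension. The conclusion of Lemma 5 therefore holds for $S_\Theta$ within the ball of radius $R$.

With $(x,A)$ as above, write $A=JJ'$, where $J$ is $m\times s_0$ with operator norm at most one. Let $\zeta\sim N(0,I_{s_0})$. We claim that
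$$EF(x+J\zeta)\le\Pr[\bar\chi^2(s_0)>z]+\Pr[|\zeta|\ge R-R_\epsilon]. \tag{6}$$
The left side is continuous in $J$, so it suffices to prove (6) for all $J$ of rank $s_0$ and norm at most one.

Put $S'=\{v:x+Jv\in S_\Theta\}$, which contains $0$. It also contains a point of every norm $\rho\in(0,R-R_\epsilon)$. Otherwise, $S_\Theta\cap\{x+Jv:|v|\le\rho\}$ would be a nonempty compact relatively open subset of the section of $S_\Theta$ by an affine subspace of dimension $j+r$, contrary to Lemma 5. Since $\mathrm{dist}(x+J\zeta,S_\Theta)\le\mathrm{dist}(\zeta,S')$, Lemma 4 gives (6).

Letting $\eta\to0$ in (4), we obtain
$$\Pr[D>z\mid\Theta]\le\Pr[\bar\chi^2(j+r)>z]+\Pr[|\zeta|\ge R-R_\epsilon]+2m\epsilon.$$
Take expectations, let $n\to\infty$ and then let $\epsilon\to0$. The result matches the lower bound in part a. ∎

**Proof of Theorem 5.** Let $i=j+r\ge2$ and
$$\mathcal A=\{(u,w)\in\mathbb R^{i-1}\times\mathbb R:|u|^2+w^2=\nu,\ w\le0\}.$$
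For one observation from $N(a,I_i)$, let $\pi^*$ be the supremum, over level $\alpha$ tests of $a=0$, of the minimal power on $\mathcal A$. It is attained because the set of tests is weakly compact.

Consider the uniform distribution on the sphere $\mathcal A\cap\{w=0\}$. Its likelihood ratio is a strictly increasing function of the norm of the first $i-1$ coordinates. By the Neyman-Pearson lemma, the $\chi^2(i-1)$ test is the almost everywhere unique maximizer of average power against it, and that power is $\pi_{i-1}(\nu)$. This test has power $\alpha$ at the point $(0,-\sqrt\nu)\in\mathcal A$. Hence $\pi^*<\pi_{i-1}(\nu)$.

Take $\theta_0\in H$ with $r(\theta_0)=r$, and take the corresponding $b_0$, $G_n$ and $K$ from the proof of Theorem 3. Pad each $a\in\mathcal A$ with zeros to the required length, and define
$$M_{n,a}b_0=a,\qquad M_{n,a}B=(G_n':0)'.$$
The null vector of $M_{n,a}$ is $b_0-BG_n^{-1}a$, so its structural parameter tends to $\theta_0$ uniformly in $a$. Its roots are at least the smallest eigenvalue of $G_n'G_n$. Every choice of $a_n\in\mathcal A$ thus gives a strong sequence.

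The noncentrality of $M_{n,a_n}$ is at most $|a_n|^2=\nu$. Along any subsequence with $a_n\to a$, (5) with $\mathcal E=0$ shows that its limit inferior is at least $\mathrm{dist}^2(a,K)=\nu$. The noncentrality therefore tends to $\nu$.

Under $M_{n,a}$, the first $i$ coordinates of $\xi$ are $N(a,I_i)$. The rest of $(\xi,\Theta)$ is independent of them and has a distribution that does not depend on $a$. The value $a=0$ belongs to the null hypothesis. Averaging a size correct test over the rest of the data thus gives a level $\alpha$ test in the $N(a,I_i)$ problem. Its power is at most $\pi^*$ at some $a_n\in\mathcal A$. ∎

**Proof of Corollary 3.** By the Lindeberg theorem, $Y-M$ converges in distribution to a standard normal matrix $\mathcal E$, and $\hat\Omega\to_p\Omega$. By the Skorokhod representation, we may take both limits to hold almost surely.

The functions $\sqrt{\mathrm{AR}}$, $\sqrt{\mu_1}$ and $\sqrt{\mu_2}$ are 1-Lipschitz in $Y$, whatever the set $H$. Replacing $\Omega$ by $\hat\Omega$ multiplies each of them by $1+o_p(1)$. Under the null hypothesis, $\mu_1\le\mathrm{AR}\le Q=O_p(1)$.

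The feasible AR and LR statistics therefore differ by $o_p(1)$ from those computed from $M+\mathcal E$, and the conditioning statistic diverges whenever its normal counterpart does. The claims follow because all bounding tail probabilities are continuous at $z>0$. ∎
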